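# Can Neighbor Rankings Replace Sparsity in Large Covariance Matrix Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A weighted auxiliary network gives each asset an ordered list of the others. Network-Guided Banding uses only the top of each list and needs the remaining correlations to decay. This paper asks what the complete lists are worth. We observe $T$ independent Gaussian, or linear sub-Gaussian, vectors of dimension $N$, with bounded variances and correlation matrix $R$. An independent source supplies the order of the signed entries within each row of $R$. These orders need not come from a common ordering or geometry. When $T$ exceeds a constant multiple of $\log^6(NT)$, a tuning-free estimator has operator-norm error $O_P(\|\mathrm{abs}(R)\|\,T^{-1/3}\log^2(NT))$. Thus every nonnegative correlation matrix, sparse or dense, can be estimated with relative error $T^{-1/3}$ up to logarithms, and the exponent is optimal. More generally, let row tails decay with exponent $\alpha\ge0$, and let the lists misorder correlations that are within a factor $1+\epsilon\le2$ of each other. For $N\ge4T^{1/(2\alpha+1)}$ and $\log N=T^{o(1)}$, the minimax rate under the least favorable lists is
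$$T^{-(\alpha+1)/(2\alpha+3)}+\epsilon^{1/(2\alpha+1)}T^{-\alpha/(2\alpha+1)},$$
up to a factor $\log^2(NT)$. Signs are essential: when $\alpha=0$ and $N\ge4T$, even exact knowledge of every $|r_{ij}|$ does not permit uniform consistency.

**Keywords:** Auxiliary network information; high-dimensional covariance matrix; rankings; minimax rate; operator norm

**JEL Classification:** C13, C14, C58

## 1 Introduction

An $N\times N$ covariance matrix cannot in general be estimated from $T\ll N$ observations. The usual remedy is to assume that each row is well approximated by a few large entries, to estimate those, and to set the rest to zero. Ge, Li, Linton, Liu and Su (2026) use auxiliary networks, such as analyst co-coverage and news co-mentions, to locate the large entries. One of their objects is the *Relative Importance Matrix*, which records the rank of each absolute correlation within its row. Their Network-Guided Banding estimator keeps a sample correlation when the two assets place each other among their top $k$ neighbors.

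That estimator never looks at the order of the assets below the cutoff. One might expect little loss, since those correlations are individually too weak to detect. Their combined effect on portfolio risk can nevertheless be large. This suggests a question: does the order of the weak correlations allow us to estimate them collectively, so that sparsity is no longer needed?

For independent observations and sufficiently accurate rankings of the signed correlations, it does. We make three contributions.

First, we construct an estimator, *Network-Guided Smoothing*, that works for any system of lists. With exact lists, and up to logarithms, it has sampling error $\sqrt{k/T}$, as a band of width $k$ does, while the mass left outside the band is divided by $k$ (Theorem 1). That mass therefore need not tend to zero. For nonnegative correlations, where exact lists are given by the Relative Importance Matrix, the relative error is $T^{-1/3}$ up to logarithms, with no assumption on sparsity, decay, rank or hubs.

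Second, we quantify ranking errors. For inversions between correlations of similar size, we find the minimax rate up to logarithms over a rank-bandable class, in the range of $N$ stated in the abstract (Corollary 1 and Theorem 2). For arbitrary errors of small total mass in each row, we prove a stability bound, which we do not show to be sharp.

Third, we identify the information responsible for the gain. In the absence of decay, uniform consistency fails if only magnitudes are ranked and signs are unknown. It also fails if each unknown correlation is ranked by only one of its two assets.

The estimator combines two observations. We can average a sample correlation along the list of one asset, and then along the lists of the assets reached. A row and a column meet in a single cell, so this gives the variance reduction of a two-dimensional average, even though the lists define no grid. Also, moving up both lists overestimates the correlation and moving down underestimates it. The gap between the two averages reveals where smoothing is unreliable, and those pairs are deferred to another round.

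**Related literature.** Thresholding and banding were analyzed by Bickel and Levina (2008a,b). The corresponding minimax rates are due to Cai and Zhou (2012) and Cai, Zhang and Zhou (2010), and Bien (2019) extends banding to a known graph. These results require approximate sparsity. The dimension-free bounds of Koltchinskii and Lounici (2017) instead require a small effective rank. Malioutov, Corum and Çetin (2016) regularize covariances that are smooth and monotone in one common ordering. Yan, Yang and Zhao (2025) combine nonnegativity with sparsity.

The closest mathematical work concerns isotonic regression. The cube-root rate is classical for a monotone sequence (Zhang, 2002). Chatterjee, Guntuboyina and Sen (2018) treat matrices whose rows share one order and whose columns share another, and Deng and Zhang (2020) treat lattices and directed graphs. Their losses are entrywise. We know of no earlier operator-norm guarantee that allows each row its own arbitrary order.

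Several ingredients are borrowed. Bracketing a monotone function by one-sided averages underlies the confidence bands of Dümbgen (2003). Our screening step is a Grothendieck–Pietsch factorization, used algorithmically by Tropp (2009) and iterated over submatrices by Le, Levina and Vershynin (2017). Our use of matrix concentration follows the analysis of masked covariances by Chen, Gittens and Tropp (2012). The choice of $k$ uses the minimum-distance method described by Devroye and Lugosi (2001).

Section 2 describes the ranking information and Section 3 defines the estimator. Section 4 states the results, Section 5 concludes, and the Appendix gives the proofs.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\mathrm{abs}(H)$ has entries $|H_{ij}|$. For a set $E$ of ordered pairs, $\#E$ is its size, and $H_E$ equals $H$ on $E$ and zero elsewhere. Throughout, $N,T\ge2$ and
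$$\ell=\log(NT),\qquad Q=1+\lceil\log_2N\rceil .$$
The letter $A$ denotes a constant that may change between occurrences. Unless stated otherwise, it depends only on $\tau$ in Assumption 1.

## 2 Covariance Matrix and Ranking Information

The vectors $X_1,\dots,X_T$ have mean zero and covariance matrix $\Sigma=DRD$. Here $R=[r_{ij}]$ is the correlation matrix and $D$ is diagonal with positive entries. Put
$$\bar\sigma=\max_i\sigma_{ii},\qquad \kappa=\|\mathrm{abs}(R)\| .$$
If all correlations are nonnegative, then $\kappa=\|R\|$.

### 2.1 Ranking Systems

For $g\ge1$, let $\psi_g(x)=\max(gx,x/g)$.

**Definition 1 (Ranking system).** *A ranking system $\Pi$ assigns to each asset $i$ an ordered list of the other $N-1$ assets. It is $\epsilon$-accurate for a symmetric matrix $\Theta=[\theta_{ij}]$ if*
$$\theta_{il}\le\psi_{1+\epsilon}(\theta_{ij})\quad\text{whenever $i$ lists $j$ before $l$.}$$
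*It is exact if it is $0$-accurate.*

For example, suppose that the network weights are $M_{ij}=f_i(\zeta_{ij}r_{ij})$, where each $f_i$ is an unknown strictly increasing function and $\zeta_{ij}\in[1,1+\epsilon]$. Sorting each row of $M$ in decreasing order gives an $\epsilon$-accurate system for $R$. No comparison between weights in different rows is needed.

### 2.2 Bands and Uniformity Classes

Let $\mathcal B_k$ contain the diagonal and all pairs $(i,j)$ such that each asset is among the first $k$ or the last $k$ on the other's list. The last positions are included because correlations may be negative. The mass outside this band is
$$B_k=\|\mathrm{abs}(R)_{\mathcal B_k^c}\|\le\kappa .$$

Let $|r_i|_{(1)}\ge|r_i|_{(2)}\ge\cdots$ be the sorted off-diagonal magnitudes in row $i$. For $\alpha\ge0$ and $b_0>0$, define
$$\mathcal U(\alpha,b_0)=\Big\{R:\ \sum_{t\ge k}|r_i|_{(t)}\le b_0k^{-\alpha}\ \text{ for all }i\text{ and }k\ge1\Big\}.$$
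For $\alpha>0$, this is the decay condition in the class $\mathcal U_2$ of Ge et al. (2026). For $\alpha=0$, it bounds only the absolute row sums, and a row may be spread evenly over all assets.

## 3 Network-Guided Smoothing

### 3.1 One Round

Fix an integer $k\ge160Q$ and set $m=\lfloor k/(160Q)\rfloor$. A round takes a symmetric matrix $Y$ and a nonempty symmetric set $E$ of off-diagonal ordered pairs. Let $d_i$ be the number of pairs of $E$ in row $i$, so that $\#E=\sum_id_i$. Assets with $d_i=0$ are ignored.

**Step 1 (windows).** Let $\bar d_i=2^{\lceil\log_2d_i\rceil}$ and $w_i=\lceil\bar d_i/k\rceil$. Then
$$d_i\le kw_i,\qquad w_i-1\le2d_i/k. \tag{1}$$
Group the $E$-neighbors $j$ of $i$ by the value of $\bar d_j$, and order each group according to $i$'s list. This produces at most $Q$ *chains* for each $i$.

Call $(i,j)\in E$ *interior* if $j$ is not among the first or last $m(w_i-1)$ members of its chain. For an interior pair, $W^+(i,j)$ consists of $j$ and the $w_i-1$ members immediately before it. Likewise, $W^-(i,j)$ consists of $j$ and the $w_i-1$ members immediately after it. Put
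$$U^\pm(i,j)=\{b\in W^\pm(i,j):(b,i)\text{ is interior}\}.$$

**Step 2 (upper and lower averages).** Call $(i,j)\in E$ *forward* if $\bar d_i<\bar d_j$, or if $\bar d_i=\bar d_j$ and $i<j$. Call it *usable* if it is forward and interior, and both $U^+(i,j)$ and $U^-(i,j)$ have at least $w_i/2$ elements. For usable pairs, define
$$(\mathcal P^\pm Y)_{ij}=\frac1{\#U^\pm(i,j)}\sum_{b\in U^\pm(i,j)}\ \frac1{w_b}\sum_{a\in W^\pm(b,i)}Y_{ab}. \tag{2}$$
Set all other entries to zero, and let $\mathcal S^\pm Y=\mathcal P^\pm Y+(\mathcal P^\pm Y)^\top$.

**Step 3 (screening).** For a symmetric matrix $G$ supported on $E$, consider the semidefinite program
$$\Phi(G)=\min\Big\{\frac1{\#E}\sum_id_i\mu_i:\ -\mathrm{diag}(\mu)\preceq G\preceq\mathrm{diag}(\mu)\Big\}. \tag{3}$$
Apply it to the gap $\widehat G=\mathcal S^+Y-\mathcal S^-Y$. Let $\widehat\mu$ be the minimizer of least Euclidean norm, and put
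$$I=\{i:\widehat\mu_i\le8\Phi(\widehat G)\}.$$
The *settled set* $F$ consists of the usable pairs in $I\times I$ and their reverses. The round returns $(\mathcal S^+Y)_F$.

### 3.2 The Estimator

Split the sample into folds $0,1,\dots,2Q+1$, each of size $n=\lfloor T/(2Q+2)\rfloor$. Let $\widehat D^2$ be the diagonal of the second-moment matrix of fold $0$. If $\widehat D$ is singular, return zero. Otherwise, let $Y_r$ be the second-moment matrix of the vectors $\widehat D^{-1}X_t$ in fold $r$.

For each integer $k\in[160Q,T]$, start with $E_1=\mathcal B_k^c$. Round $r$ uses $(E_r,Y_r)$, settles $F_r$, and passes on $E_{r+1}=E_r\setminus F_r$. Lemma 3 shows that every round settles at least half of its pairs, so none remain after $2Q$ rounds. Define
$$\widehat\Gamma_k=(Y_1)_{\mathcal B_k}+\sum_r(\mathcal S_r^+Y_r)_{F_r}. \tag{4}$$

The last fold selects $k$. For each pair $k,k'$, take a unit eigenvector of $\widehat\Gamma_k-\widehat\Gamma_{k'}$ whose eigenvalue has largest magnitude. Let $\mathcal V$ collect these vectors, and let $\widehat k$ minimize
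$$\mathrm{CV}(k)=\max_{u\in\mathcal V}\big|u^\top(\widehat\Gamma_k-Y_{2Q+1})u\big| .$$
The *Network-Guided Smoothing estimator* is
$$\widehat\Sigma=\widehat D\,\widehat\Gamma_{\widehat k}\,\widehat D .$$
It depends only on the sample and $\Pi$. Computing it requires at most $2QT$ semidefinite programs, each in at most $N$ variables.

## 4 Main Results

### 4.1 Upper Bounds

**Assumption 1.** *We have $X_t=V\xi_t$ for a fixed matrix $V$ with $VV^\top=\Sigma$. The vectors $\xi_t$ are i.i.d. Their coordinates are independent, with mean zero, variance one and $\mathbb E\exp(\xi_{tj}^2/\tau^2)\le2$.*

**Assumption 2.** *(a) The system $\Pi$ is fixed, or is independent of the sample and conditioned upon.*

*(b) We have $R=\Theta+\Delta$ with $\Theta$ and $\Delta$ symmetric. The system $\Pi$ is $\epsilon$-accurate for $\Theta$, where $0\le\epsilon\le1$, and $\max_i\sum_j|\Delta_{ij}|\le\delta$.*

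**Remark:** Assumption 1 covers every centered Gaussian distribution with an absolute constant $\tau$. In Assumption 2, $\epsilon$ permits any number of inversions between similar correlations. The term $\Delta$ permits arbitrary errors of limited total mass. The estimator knows neither $\epsilon$ nor $\delta$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every integer $k$ with $160Q\le k\le T/(A\ell^4)$, with probability at least $1-1/(NT)$,*
$$\|\widehat\Sigma-\Sigma\|\le A\bar\sigma\left\{\kappa\,\ell^2\sqrt{\frac kT}+\ell\Big(\frac\ell k+\epsilon\Big)B_k+\ell k\delta\right\}. \tag{5}$$

Since $\widehat\Sigma$ does not depend on $k$, we may use the value that minimizes the bound. Write
$$\varphi_T(\alpha,\epsilon)=T^{-\frac{\alpha+1}{2\alpha+3}}+\epsilon^{\frac1{2\alpha+1}}\,T^{-\frac\alpha{2\alpha+1}} .$$

**Corollary 1.** *Under Assumptions 1 and 2, each of the following bounds holds with probability at least $1-1/(NT)$.*

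*(i) If $T\ge A\ell^6$ and $\delta\le\kappa$, then*
$$\|\widehat\Sigma-\Sigma\|\le A\bar\sigma\ell^2\big\{\kappa(T^{-1/3}+\epsilon)+\sqrt{\kappa\delta}\big\}.$$

*(ii) Fix $\alpha\ge0$ and $b_0>0$. If $R\in\mathcal U(\alpha,b_0)$, $\delta=0$, $\log N=T^{o(1)}$ and $T$ is sufficiently large, then*
$$\|\widehat\Sigma-\Sigma\|\le A\bar\sigma\ell^2\varphi_T(\alpha,\epsilon),$$
*where $A$ also depends on $\alpha$ and $b_0$.*

**Remark:** For unit variances, nonnegative correlations and exact lists, part (i) becomes
$$\frac{\|\widehat\Sigma-\Sigma\|}{\|\Sigma\|}\le A\,\frac{\log^2(NT)}{T^{1/3}},$$
with no further restriction on $\Sigma$.

**Remark:** For $\alpha>0$, the leading term in the banding bound of Ge et al. (2026) is $(\log N/T)^{\alpha/(2\alpha+2)}$. Part (ii) has a strictly better power of $T$ for every $\epsilon\le1$, and it needs no condition on the asymmetry of the neighbor relation. The two results are not nested, because theirs allows serial dependence and models network errors differently.

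### 4.2 Lower Bounds

**Theorem 2.** *Fix $\alpha\ge0$ and $b_0>0$. Let $N\ge4T^{1/(2\alpha+1)}$, and let the $X_t$ be i.i.d. $N(0,R)$. There is a constant $c>0$, depending only on $\alpha$ and $b_0$, with the following properties.*

*(i) For every $\epsilon\in[0,1]$, there is a system $\Pi$ such that every estimator $\widetilde\Sigma$ satisfies*
$$\sup_RP_R\big(\|\widetilde\Sigma-R\|\ge c\,\varphi_T(\alpha,\epsilon)\big)\ge\tfrac14 .$$
*The supremum is over nonnegative $R\in\mathcal U(\alpha,b_0)$ with $\|R\|\le3/2$ for which $\Pi$ is $\epsilon$-accurate.*

*(ii) There is a nonnegative $R_0\in\mathcal U(\alpha,b_0)$ with $\|R_0\|\le3/2$ such that every estimator satisfies*
$$\max_{R=JR_0J}P_R\big(\|\widetilde\Sigma-R\|\ge c\,T^{-\alpha/(2\alpha+1)}\big)\ge\tfrac14 ,$$
*where $J$ ranges over diagonal matrices with diagonal entries $\pm1$.*

**Remark:** Part (i) matches Corollary 1(ii) up to $\ell^2$. Taking $\alpha=0$ and $\epsilon=1$ also shows that, without rankings, nonnegativity and bounded row sums do not permit uniform consistency.

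**Remark:** In part (ii), $\mathrm{abs}(R)=R_0$ is known exactly. Now consider any estimator satisfying $\widetilde\Sigma(JX_1,\dots,JX_T)=J\widetilde\Sigma(X_1,\dots,X_T)J$ with the network held fixed. Its loss has the same distribution at every $JR_0J$, so the lower bound applies at the nonnegative matrix $R_0$ itself. This covers Network-Guided Banding, tapering, and hard or soft thresholding, whether tuned by fixed parameters or by Frobenius-norm cross-validation. None of them attains $\varphi_T(\alpha,0)$.

**Remark:** Family 2 in the proof has two further consequences. With $\epsilon=1$, each unknown correlation is ranked exactly by one of its two assets, yet the error is at least $cT^{-\alpha/(2\alpha+1)}$. Information from both endpoints is therefore needed. With $\alpha=0$ and $\epsilon=\delta\in[T^{-1/2},1]$, the family also satisfies Assumption 2 with parameters $(0,\delta)$, which gives a lower bound $c\delta$. For bounded $\kappa$, we do not close the gap between this bound and the term $\sqrt\delta$ in Corollary 1(i).

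### 4.3 Observed Factors and Positive Semidefiniteness

Suppose that returns follow a linear model with an intercept and $K$ observed factors, and that the errors are i.i.d. $N(0,\Sigma_u)$ and independent of the factors. Take $T-K-1$ orthonormal vectors in $\mathbb R^T$ that are orthogonal to the regressors. The corresponding combinations of returns are i.i.d. $N(0,\Sigma_u)$. Theorem 1 and Corollary 1 then apply to $\Sigma_u$ with sample size $T-K-1$, provided the lists satisfy Assumption 2 for the idiosyncratic correlations.

If $\widehat\Sigma$ has negative eigenvalues, we may replace them by zero. By Weyl's inequality, their magnitudes are at most $\|\widehat\Sigma-\Sigma\|$, so the error at most doubles.

## 5 Conclusion

With independent observations, accurate signed rankings can replace sparsity. They permit operator-norm estimation at the cube-root rate, up to logarithms and relative to $\|\mathrm{abs}(R)\|$, even when no individual correlation is detectable and the lists share no common order.

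These results concern rates. The constants in our construction are large, and we make no claim about performance at the sample sizes common in portfolio work. It remains open whether the factor $\log^2(NT)$ can be reduced, whether $\sqrt\delta$ can be replaced by $\delta$, and how to allow serial dependence.

## References

P. J. Bickel and E. Levina. Covariance regularization by thresholding. *Annals of Statistics*, 36:2577–2604, 2008a.

P. J. Bickel and E. Levina. Regularized estimation of large covariance matrices. *Annals of Statistics*, 36:199–227, 2008b.

J. Bien. Graph-guided banding of the covariance matrix. *Journal of the American Statistical Association*, 114:782–792, 2019.

T. T. Cai, C.-H. Zhang, and H. H. Zhou. Optimal rates of convergence for covariance matrix estimation. *Annals of Statistics*, 38:2118–2144, 2010.

T. T. Cai and H. H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics*, 40:2389–2420, 2012.

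S. Chatterjee, A. Guntuboyina, and B. Sen. On matrix estimation under monotonicity constraints. *Bernoulli*, 24:1072–1100, 2018.

R. Y. Chen, A. Gittens, and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 1:2–20, 2012.

H. Deng and C.-H. Zhang. Isotonic regression in multi-dimensional spaces and graphs. *Annals of Statistics*, 48:3672–3698, 2020.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9:423–449, 2003.

S. Ge, S. Li, O. Linton, W. Liu, and W. Su. Should we augment large covariance matrix estimation with auxiliary network information? Working paper, February 2026.

V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23:110–133, 2017.

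C. M. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 51:538–561, 2017.

D. M. Malioutov, A. A. Corum, and M. Çetin. Covariance matrix estimation for interest-rate risk modeling via smooth and monotone regularization. *IEEE Journal of Selected Topics in Signal Processing*, 10(6), 2016.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82), 2013.

J. A. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*, 2009.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Yan, Q. Yang, and Z. Zhao. Large covariance matrix estimation with nonnegative correlations. *Proceedings of Machine Learning Research*, 258:3502–3510, 2025.

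C.-H. Zhang. Risk bounds in isotonic regression. *Annals of Statistics*, 30:528–555, 2002.

## Appendix: Proofs

### A.1 Preliminaries

We use three elementary facts.

**(F1)** If $|H_{ij}|\le H'_{ij}$ for all $i,j$, then $\|H\|\le\|H'\|$. The norm of a symmetric matrix is at most its largest absolute row sum.

**(F2)** Let $E$ be symmetric with row counts $d_i$. The matrix equal to $(d_id_j)^{-1/2}$ on $E$ and zero elsewhere has norm at most one. This follows by summing $2|u_iv_j|/\sqrt{d_id_j}\le u_i^2/d_i+v_j^2/d_j$ over $E$.

**(F3)** The map $\psi_g$ is an increasing, positively homogeneous bijection, and $\psi_g\circ\psi_{g'}=\psi_{gg'}$. Moreover, for $1/g\le s\le g$,
$$x-(g-1)|x|\le\psi_g^{-1}(x)\le sx\le\psi_g(x)\le x+(g-1)|x| .$$

We also use two published inequalities.

**Hanson–Wright** (Rudelson and Vershynin, 2013, Theorem 1.1). If $\xi$ has coordinates as in Assumption 1, then for every square matrix $H$ and $x\ge0$,
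$$P\big(|\xi^\top H\xi-\mathrm{tr}H|>x\big)\le2\exp\Big\{-\frac1A\min\Big(\frac{x^2}{\|H\|_F^2},\frac x{\|H\|}\Big)\Big\}.$$

**Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $Z_t$ be independent, centered $N\times N$ matrices with $\|Z_t\|\le L$. If both $\|\sum_t\mathbb EZ_tZ_t^\top\|$ and $\|\sum_t\mathbb EZ_t^\top Z_t\|$ are at most $s^2$, then
$$P\Big(\Big\|\sum_tZ_t\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2/2}{s^2+Lx/3}\Big).$$

Let $y_t=V_0\xi_t$ for a fixed matrix $V_0$. Put $\Gamma=V_0V_0^\top$ and $Y=n^{-1}\sum_{t=1}^ny_ty_t^\top$, where $n\le T$. Since $\|V_0^\top HV_0\|_F\le\|\Gamma\|\|H\|_F$, Hanson–Wright gives
$$P\big(|y_t^\top Hy_t-\mathrm{tr}(H\Gamma)|>A\|\Gamma\|\|H\|_F\,x\big)\le2e^{-x},\qquad \mathrm{Var}(y_t^\top Hy_t)\le A\|\Gamma\|^2\|H\|_F^2 . \tag{6}$$
For a fixed vector $u$, apply Hanson–Wright to the stacked vector $(\xi_1,\dots,\xi_n)$. With probability at least $1-(NT)^{-5}$,
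$$|u^\top(Y-\Gamma)u|\le A\,u^\top\Gamma u\,\big(\sqrt{\ell/n}+\ell/n\big). \tag{7}$$

### A.2 Proof of Theorem 1

We begin with three lemmas. The first controls the sampling error of the averages.

**Lemma 1.** *Let $E$ be a symmetric set of pairs, possibly including diagonal pairs, with row counts $d_i\le3kw_i$. Let $(\mathcal PH)_{ij}=\sum_{a,b}p_{ij,ab}H_{ab}$. Suppose that the coefficients are fixed and nonnegative, that they vanish unless $(i,j)\in E$, $w_a=w_i$ and $w_b=w_j$, and that*
$$\sum_{a,b}p_{ij,ab}\le1,\qquad p_{ij,ab}\le\frac2{w_iw_j},\qquad\sum_ip_{ij,ab}\le\frac2{w_a},\qquad\sum_jp_{ij,ab}\le\frac2{w_b}. \tag{8}$$
*Then, for $Y$ and $\Gamma$ as above, with probability at least $1-(NT)^{-3}$,*
$$\|\mathcal P(Y-\Gamma)\|\le A\|\Gamma\|\big(\sqrt{k\ell/n}+k\ell^2/n\big).$$
*The hypotheses hold for the maps $\mathcal P^\pm$ in (2) and for $H\mapsto H_{\mathcal B_k}$.*

*Proof.* We check the last statement first. In (2), $\bar d_b=\bar d_j$ and $\bar d_a=\bar d_i$, so $w_b=w_j$ and $w_a=w_i$. Each cell $(a,b)$ occurs at most once, with weight at most $2/(w_iw_j)$, and the weights sum to one. For fixed $a,b$, at most $w_b$ indices $i$ satisfy $a\in W^\pm(b,i)$. For fixed $i,b$, at most $w_i$ indices $j$ satisfy $b\in W^\pm(i,j)$. This proves (8), and (1) gives the degree condition. For the band, take $w_i=1$ and note that each row has at most $2k+1$ pairs.

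Now put $Z_t=\mathcal P(y_ty_t^\top-\Gamma)$. For a unit vector $u$, (6), the Cauchy–Schwarz inequality and (8) give
$$\begin{aligned}
\mathbb E\|Z_t^\top u\|^2
&\le A\|\Gamma\|^2\sum_{j,a,b}\Big(\sum_iu_ip_{ij,ab}\Big)^2\\
&\le A\|\Gamma\|^2\sum_{j,a,b}\frac2{w_a}\sum_iu_i^2p_{ij,ab}\\
&\le A\|\Gamma\|^2\sum_iu_i^2\,\frac{2d_i}{w_i}\ \le\ Ak\|\Gamma\|^2 .
\end{aligned}$$
The last condition in (8) gives the same bound for $\mathbb E\|Z_tu\|^2$.

Next, $\sum_{a,b}p_{ij,ab}^2\le2/(w_iw_j)\le18k^2/(d_id_j)$. By (6), a union bound over the entries, (F1) and (F2),
$$P(\|Z_t\|>\gamma x)\le2N^2e^{-x},\qquad\text{where }\gamma=Ak\|\Gamma\| .$$
Let $Z_t'=Z_t\mathbf 1\{\|Z_t\|\le8\gamma\ell\}$. The probability that $Z_t'\ne Z_t$ for some $t\le n$ is at most $\frac12(NT)^{-3}$. Since $\mathbb EZ_t=0$, integrating the tail gives
$$\|\mathbb EZ_t'\|\le2N^2\gamma(8\ell+1)e^{-8\ell}\le A\gamma\ell/n .$$
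Truncating and then centering do not increase either second-moment matrix in the semidefinite order. Matrix Bernstein, with $L=16\gamma\ell$ and $s^2=Ank\|\Gamma\|^2$, therefore gives
$$\Big\|\sum_t(Z_t'-\mathbb EZ_t')\Big\|\le A\|\Gamma\|\big(\sqrt{nk\ell}+k\ell^2\big)$$
outside an event of probability at most $\frac12(NT)^{-3}$. Combining these bounds and dividing by $n$ proves the lemma. ∎

The second lemma bounds the total oscillation along one chain.

**Lemma 2.** *Let $0\le\epsilon\le2$, and let $x_1,\dots,x_L$ satisfy $x_t\le\psi_{1+\epsilon}(x_s)$ for $s<t$. For positive integers $w,m$, put $h=w-1$, $W^+(t)=\{t-h,\dots,t\}$ and $W^-(t)=\{t,\dots,t+h\}$. Then, for either sign,*
$$\sum_{mh<t\le L-mh}\ \frac1w\sum_{s\in W^\pm(t)}|x_s-x_t|\le\Big(\frac3m+2\epsilon\Big)\sum_{t=1}^L|x_t| .$$

*Proof.* We may assume $h\ge1$ and $L>2mh$, since otherwise the left side is zero. The sequence $z_t=\min_{s\le t}x_s$ is nonincreasing. By (F3), $0\le x_t-z_t\le\epsilon|x_t|$. Hence $|z_t|\le3|x_t|$ and
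$$|x_s-x_t|\le|z_s-z_t|+\epsilon|x_s|+\epsilon|x_t| .$$
Each index lies in at most $w$ windows, so the last two terms contribute at most $2\epsilon\sum_t|x_t|$.

For $s\in W^+(t)$, we have $|z_s-z_t|\le z_{t-h}-z_t$. Telescoping and monotonicity give
$$\begin{aligned}
\sum_{t=mh+1}^{L-mh}(z_{t-h}-z_t)
&=\sum_{t=(m-1)h+1}^{mh}z_t-\sum_{t=L-(m+1)h+1}^{L-mh}z_t\\
&\le\frac1m\sum_{t\le mh}z_t-\frac1m\sum_{t>L-mh}z_t\ \le\ \frac3m\sum_t|x_t| .
\end{aligned}$$
For $W^-$, apply the same calculation to $(-z_L,\dots,-z_1)$. ∎

The third lemma is a deterministic guarantee for one round.

**Lemma 3.** *Every round satisfies $\#F\ge\#E/2$. Suppose also that $\Pi$ is $\epsilon$-accurate for a symmetric matrix $\Theta$, with $\epsilon\le2$. Put $B=\|\mathrm{abs}(\Theta)_E\|$ and $\nu=\max_\pm\|\mathcal S^\pm(Y-\Theta)\|$. Then, for an absolute constant $A$,*
$$\|(\mathcal S^+Y-\Theta)_F\|\le A\big\{\nu+(m^{-1}+\epsilon)B\big\}.$$

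*Proof.* *Size of $F$.* By (1), the number of non-interior pairs is at most
$$\sum_i2Qm(w_i-1)\le\frac{4Qm}k\,\#E\le\frac{\#E}{40}.$$
Fix a sign and an asset $i$. If $(i,j)$ is interior and $\#U^\pm(i,j)<w_i/2$, its window contains more than $w_i/2$ assets $b$ for which $(b,i)$ is non-interior. Each such $b$ lies in at most $w_i$ windows of $i$. Summing over $i$, at most $2\#E/40$ pairs fail in this way for each sign. Thus at most $5\#E/40=\#E/8$ forward pairs are unusable.

Every feasible $\mu$ in (3) is nonnegative. Markov's inequality gives $\sum_{i\notin I}d_i\le\#E/8$; if $\Phi(\widehat G)=0$, no asset is excluded. Of the $\#E/2$ forward pairs, at least $\#E/4$ are therefore usable and lie in $I\times I$. Adding their reverses gives $\#F\ge\#E/2$.

*The gap controls the bias.* Write $\theta^\pm_{ij}=(\mathcal S^\pm\Theta)_{ij}$ and $G=\mathcal S^+\Theta-\mathcal S^-\Theta$. Let $(i,j)$ be usable and put $g=1+\epsilon$. Every cell $(a,b)$ in its upper average satisfies
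$$\theta_{ba}\ge\psi_g^{-1}(\theta_{bi})=\psi_g^{-1}(\theta_{ib})\ge\psi_{g^2}^{-1}(\theta_{ij}).$$
Similarly, every cell in its lower average is at most $\psi_{g^2}(\theta_{ij})$. Since $g^2-1\le4\epsilon$, (F3) gives
$$\theta^+_{ij}\ge\theta_{ij}-4\epsilon|\theta_{ij}|,\qquad\theta^-_{ij}\le\theta_{ij}+4\epsilon|\theta_{ij}| .$$
Consequently,
$$|\theta_{ij}^+-\theta_{ij}|\le\theta_{ij}^+-\theta_{ij}+8\epsilon|\theta_{ij}|\le G_{ij}+12\epsilon|\theta_{ij}| .$$
The matrix $G$ vanishes outside the usable pairs and their reverses, so $G_F=G_{I\times I}$. By (F1),
$$\|(\mathcal S^+\Theta-\Theta)_F\|\le\|G_{I\times I}\|+12\epsilon B . \tag{9}$$

*The gap is small on average.* Let $\beta=3/m+2\epsilon$ and $\rho_{ij}=(\bar d_i\bar d_j)^{1/2}$. For interior pairs, put
$$o^\pm(i,j)=\frac1{w_i}\sum_{b\in W^\pm(i,j)}|\theta_{ib}-\theta_{ij}| .$$
The weight $\rho_{ij}$ is constant along each chain. Lemma 2 therefore gives
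$$\sum_{\text{interior}}\rho_{ij}\,o^\pm(i,j)\le\beta\sum_E\rho_{ij}|\theta_{ij}|\le2\beta\sum_E\sqrt{d_id_j}\,|\theta_{ij}|\le2\beta B\,\#E . \tag{10}$$
The last step holds because the vector $(\sqrt{d_i})_i$ has squared norm $\#E$.

For a usable pair, the triangle inequality in (2) gives
$$|\theta_{ij}^\pm-\theta_{ij}|\le2o^\pm(i,j)+\frac2{w_i}\sum_{b\in U^\pm(i,j)}o^\pm(b,i).$$
Here $\rho_{bi}=\rho_{ij}$, and each interior pair $(b,i)$ occurs for at most $w_i$ values of $j$. Multiplying by $\rho_{ij}$, summing and using (10), we obtain
$$\sum_{\text{usable}}\rho_{ij}|\theta^\pm_{ij}-\theta_{ij}|\le8\beta B\,\#E .$$
Adding both signs and both orientations gives
$$\sum_{i,j}\sqrt{d_id_j}\,|G_{ij}|\le32\beta B\,\#E . \tag{11}$$

*Screening.* The vector $\mu_i=\sum_j|G_{ij}|\sqrt{d_j/d_i}$ is feasible in (3), because
$$2|u_iu_j|\le u_i^2\sqrt{d_j/d_i}+u_j^2\sqrt{d_i/d_j}.$$
Hence (11) gives $\Phi(G)\le32\beta B$. The function $\Phi$ is subadditive, since feasible vectors can be added. Taking $\mu$ constant shows that $\Phi(H)\le\|H\|$. Finally, $\|\widehat G-G\|\le2\nu$, and the definition of $I$ gives $\|\widehat G_{I\times I}\|\le8\Phi(\widehat G)$. Therefore
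$$\|G_{I\times I}\|\le8\Phi(\widehat G)+2\nu\le256\beta B+18\nu . \tag{12}$$
The matrix $(\mathcal S^+(Y-\Theta))_F$ is the restriction of $\mathcal S^+(Y-\Theta)$ to $I\times I$, so its norm is at most $\nu$. Together with (9) and (12), this proves the lemma. ∎

*Proof of Theorem 1.* Fix $k$ in the stated range. Note that $Q\le A\ell$, $n\ge T/(A\ell)$ and $1/m\le320Q/k$.

*Standardization.* Apply (7) to the coordinate vectors in fold $0$. Outside an event of probability at most $(NT)^{-3}$,
$$\max_i\big|\widehat D_{ii}^2/\sigma_{ii}-1\big|\le\eta:=A\ell/\sqrt T\le\tfrac14 .$$
The last inequality holds once the constant restricting $k$ is large enough. Condition on such a fold $0$.

Let $\Lambda=\widehat D^{-1}D=\mathrm{diag}(\lambda_i)$. Then $\lambda_i^2\le4/3$ and $\lambda_l/\lambda_j\le1+2\eta$ for all indices. The standardized observations have covariance matrix
$$\Gamma=\Lambda R\Lambda=\Theta'+\Delta',\qquad\Theta'=\Lambda\Theta\Lambda,\quad\Delta'=\Lambda\Delta\Lambda .$$
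If $i$ lists $j$ before $l$, (F3) gives
$$\theta'_{il}\le\frac{\lambda_l}{\lambda_j}\,\psi_{1+\epsilon}(\theta'_{ij})\le\psi_{(1+\epsilon)(1+2\eta)}(\theta'_{ij}).$$
Thus $\Pi$ is $\epsilon'$-accurate for $\Theta'$, with $\epsilon'=\epsilon+4\eta\le2$. In addition, $\|\Gamma\|\le2\kappa$, and the absolute row sums of $\Delta'$ are at most $2\delta$. By (F1), every $E\subseteq E_1$ satisfies $\|\mathrm{abs}(\Theta')_E\|\le2(B_k+\delta)$.

*Sampling error.* Given folds $0,\dots,r-1$, the set $E_r$ and the maps $\mathcal P_r^\pm$ are fixed, and fold $r$ is independent of them. Apply Lemma 1 conditionally to both maps in each round, and once to the band. Since $k\ell^4\le T$, outside events of total probability at most $(4Q+1)(NT)^{-3}$,
$$\max\Big\{\|(Y_1-\Gamma)_{\mathcal B_k}\|,\ \max_{r,\pm}\|\mathcal S_r^\pm(Y_r-\Gamma)\|\Big\}\le A\kappa\ell\sqrt{k/T}. \tag{13}$$

*Arbitrary ranking errors.* A usable pair has $w_j\ge w_i$. By (1), (2) and the row-sum bound on the symmetric matrix $\Delta'$,
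$$|(\mathcal P_r^\pm\Delta')_{ij}|\le\frac{2\delta}{w_j}\le\frac{2\delta}{\sqrt{w_iw_j}}\le\frac{2k\delta}{\sqrt{d_id_j}} .$$
Facts (F1) and (F2) give $\|\mathcal S_r^\pm\Delta'\|\le2k\delta$. Lemma 3 therefore applies to $\Theta'$ in every round, with $\nu\le A\kappa\ell\sqrt{k/T}+2k\delta$.

*Summing the rounds.* The sets $F_r$ partition $E_1$, so
$$\widehat\Gamma_k-\Gamma=(Y_1-\Gamma)_{\mathcal B_k}+\sum_r(\mathcal S_r^+Y_r-\Theta')_{F_r}-\Delta'_{E_1}.$$
There are at most $2Q$ rounds. Hence
$$\begin{aligned}
\|\widehat\Gamma_k-\Gamma\|
&\le AQ\Big\{\kappa\ell\sqrt{k/T}+k\delta+(m^{-1}+\epsilon+\eta)(B_k+\delta)\Big\}\\
&\le A\Big\{\kappa\ell^2\sqrt{k/T}+\ell(\ell/k+\epsilon)B_k+\ell k\delta\Big\}.
\end{aligned} \tag{14}$$
The second line uses $m^{-1}+\epsilon+\eta\le3$ and $\eta B_k\le A\kappa\ell/\sqrt T$.

*Selection.* The set $\mathcal V$ has at most $T^2$ elements and does not depend on the last fold. By (7), outside an event of probability at most $(NT)^{-3}$,
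$$e:=\max_{u\in\mathcal V}|u^\top(Y_{2Q+1}-\Gamma)u|\le A\kappa\ell/\sqrt T .$$
The definitions of $\mathcal V$ and $\widehat k$ give
$$\|\widehat\Gamma_{\widehat k}-\widehat\Gamma_k\|\le\mathrm{CV}(\widehat k)+\mathrm{CV}(k)\le2\,\mathrm{CV}(k)\le2\|\widehat\Gamma_k-\Gamma\|+2e .$$
Thus the bound (14) also holds for $\|\widehat\Gamma_{\widehat k}-\Gamma\|$, with a larger constant.

Finally, $\Sigma=\widehat D\Gamma\widehat D$ and $\|\widehat D\|^2\le5\bar\sigma/4$, which gives (5). The total failure probability is at most $(4Q+3)(NT)^{-3}\le1/(NT)$. ∎

### A.3 Proof of Corollary 1

*(i)* Take
$$k=\max\Big\{160Q,\ \big\lceil\min\big(T^{1/3},\sqrt{\kappa/\delta}\big)\big\rceil\Big\},$$
with $\kappa/0=\infty$. If $T\ge A\ell^6$ for a sufficiently large constant, then $k\le2T^{1/3}$ and $k$ is admissible in Theorem 1. Moreover,
$$\frac{B_k}k\le\kappa T^{-1/3}+\sqrt{\kappa\delta},\qquad k\delta\le160Q\delta+2\sqrt{\kappa\delta}\le A\ell\sqrt{\kappa\delta}.$$
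Substituting into (5) proves the claim.

*(ii)* We have $\kappa\le1+b_0$, so the case $\alpha=0$ follows from (i). Let $\alpha>0$.

Summing over the positions $\lceil k/2\rceil,\dots,k$ shows that $|r_i|_{(k)}\le b_0(k/2)^{-\alpha-1}$. Suppose that $j$ is neither among the first $k$ nor among the last $k$ on $i$'s list. If $r_{ij}\ge0$, the first $k$ entries are at least $r_{ij}/2$. If $r_{ij}<0$, the last $k$ entries are at most $r_{ij}/2$. In both cases, $|r_{ij}|\le2|r_i|_{(k)}$.

Every pair outside $\mathcal B_k$ has this property at one of its endpoints. By the symmetry of $R$, all entries outside the band have magnitude at most $2^{\alpha+2}b_0k^{-\alpha-1}$. In each row, use this bound for the off-band entries among the $k-1$ largest magnitudes, and use the definition of the class for the others. Fact (F1) gives
$$B_k\le(2^{\alpha+2}+1)b_0k^{-\alpha}.$$

Now choose
$$k=\Big\lceil\max\big\{T^{1/(2\alpha+3)},(\epsilon^2T)^{1/(2\alpha+1)}\big\}\Big\rceil .$$
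This is admissible for large $T$, because $\alpha>0$ and $\ell=T^{o(1)}$. Both $k^{-\alpha-1}$ and $\epsilon k^{-\alpha}$ are at most $\sqrt{k/T}$, which is at most $2\varphi_T(\alpha,\epsilon)$. Theorem 1 gives the result. ∎

### A.4 Proof of Theorem 2

We use Assouad's method; see Tsybakov (2009, Chapter 2).

*Construction.* For a positive integer $p\le N/2$, put
$$c_0=\min\{1/30,\ 2^{-\alpha-2}b_0\},\qquad v=c_0p^{-\alpha-1}.$$
Consider the groups $C_1=\{1,\dots,p\}$ and $C_2=\{p+1,\dots,2p\}$. Every other asset is uncorrelated with all assets but itself. We define three families $R_\omega$, indexed by $\omega\in\{0,1\}^p$, each with a step size $\gamma$.

1. Take $p=\lceil T^{1/(2\alpha+3)}\rceil$. Correlations within each group equal $2v$. For $i\in C_1$ and $1\le j\le p$, set $r_{i,p+j}=v(2p-2j+1+\omega_j)/(2p)$. Here $\gamma=v/(2p)$.

2. When $\epsilon^2T\ge1$, take $p=\lceil(\epsilon^2T)^{1/(2\alpha+1)}\rceil$. Correlations within each group equal $2v$, and $r_{i,p+j}=v(1+\epsilon\omega_j)/2$ for $i\in C_1$. Here $\gamma=\epsilon v/2$.

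3. Take $p=\lceil T^{1/(2\alpha+1)}\rceil$. Let $R_0$ have all correlations within $C_1\cup C_2$ equal to $v$. Set $R_\omega=J_\omega R_0J_\omega$, where $J_\omega$ reverses the sign of asset $p+j$ exactly when $\omega_j=1$. Here $\gamma=2v$.

In each case, $2p\le N$ and $Tp\gamma^2\le4c_0^2$.

Each row has fewer than $2p$ nonzero off-diagonal entries, with total magnitude at most $4pv=4c_0p^{-\alpha}$. This is at most $b_0k^{-\alpha}$ for every $k\le2p$, so $R_\omega\in\mathcal U(\alpha,b_0)$. It is also at most $1/2$, so the eigenvalues of $R_\omega$ lie in $[1/2,3/2]$.

For Families 1 and 2, let each asset in $C_1\cup C_2$ list its own group first, then the other group in increasing index order, and then the remaining assets. The other lists are arbitrary. This system does not depend on $\omega$. It is exact for Family 1 and $\epsilon$-accurate for Family 2. In Family 2, the lists of the assets in $C_2$ are exact.

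*Separation.* Let $H$ denote Hamming distance. The $C_1\times C_2$ block of $R_\omega-R_{\omega'}$ has $p$ identical rows, each with $H(\omega,\omega')$ nonzero entries of magnitude $\gamma$. Hence
$$\|R_\omega-R_{\omega'}\|\ge\gamma\sqrt{p\,H(\omega,\omega')} . \tag{15}$$

*Indistinguishability.* If $H(\omega,\omega')=1$, the matrices differ in one row and one column, so $\|R_\omega-R_{\omega'}\|_F^2\le4p\gamma^2$. Let $x_1,\dots,x_N$ be the eigenvalues of $R_{\omega'}^{-1/2}(R_\omega-R_{\omega'})R_{\omega'}^{-1/2}$. Then $1+x_s\ge1/3$ and $\sum_sx_s^2\le16p\gamma^2$. Since $x-\log(1+x)\le x^2/(1+x)$,
$$\mathrm{KL}(P_\omega,P_{\omega'})=\frac T2\sum_s\{x_s-\log(1+x_s)\}\le24Tp\gamma^2\le96c_0^2\le\frac18 .$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

*Conclusion.* Given an estimator $\widetilde\Sigma$, let $R_{\widehat\omega}$ be a nearest member of the family in operator norm. Under the uniform prior on $\omega$, each coordinate of $\widehat\omega$ is wrong with probability at least $(1-1/4)/2=3/8$. Thus $\mathbb EH(\widehat\omega,\omega)\ge3p/8$. Since $H\le p$, the event $H(\widehat\omega,\omega)\ge p/8$ has probability at least $1/4$ under the prior, and hence under some $P_\omega$. On that event, (15) gives
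$$\|\widetilde\Sigma-R_\omega\|\ge\tfrac12\|R_{\widehat\omega}-R_\omega\|\ge\gamma p/6 .$$

For the three families, $\gamma p$ is at least a positive constant, depending only on $\alpha$ and $b_0$, times
$$T^{-\frac{\alpha+1}{2\alpha+3}},\qquad\epsilon^{\frac1{2\alpha+1}}T^{-\frac\alpha{2\alpha+1}},\qquad T^{-\frac\alpha{2\alpha+1}},$$
respectively. For part (i), use whichever of Families 1 and 2 gives the larger term. If $\epsilon^2T<1$, the second term is below $T^{-1/2}$, so Family 1 suffices. Family 3 proves part (ii). ∎
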